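\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\Crit}{\operatorname{Crit}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Counting Local Minimizers in Variational Obstacle Avoidance:\\ Symmetric Spaces and Topological Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

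\begin{abstract}
We count the $\Omega$-local minimizers of the variational obstacle avoidance problem on a closed Riemannian manifold. On every symmetric space of compact type, including the spheres and $SO(3)$, there are infinitely many in each homotopy class, for all boundary conditions and all artificial potentials. For a $C^2$-open and dense set of metrics on any closed manifold, and an open set of endpoints, their number grows exponentially in the square root of the action. On surfaces, the optimal exponent is the topological entropy of the geodesic flow. For every metric in every dimension, this entropy equals the growth rate of the average number of locally minimizing Riemannian cubics.
\end{abstract}

\section{Introduction}

Riemannian cubics are the critical points of the total squared covariant acceleration among curves with prescribed initial and final positions and velocities \cite{noakes}. They serve as interpolants in motion planning, where obstacles are handled by adding an artificial potential to the integrand \cite{BCC}. The critical points of the resulting action $J$ are called modified cubic polynomials. A second-order theory, based on bi-Jacobi fields and biconjugate points, was developed for cubics in \cite{CSC} and for modified cubics by Goodman \cite{goodman} and by Goodman and Colombo \cite{GC}. Its purpose is to recognize the $\Omega$-local minimizers, that is, the curves which minimize $J$ among nearby admissible curves.

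This theory leaves open how many curves pass its tests, and hence how much is learned when one does. Ljusternik--Schnirelmann and Morse theory produce infinitely many cubics when the topology of the manifold is non-trivial \cite{GGP} (see also \cite{schrader}), but min-max gives no reason for them to be stable. Direct minimization gives one local minimizer in each homotopy class. To our knowledge, no better general lower bound has been published. The analogy with geodesics suggests that there should be few. Under positive Ricci curvature, the Bonnet--Myers argument makes every long geodesic unstable, so that two non-conjugate points are joined by only finitely many local minimizers of the energy. We show that this analogy fails: long geodesics, even of very high Morse index, give rise to local minimizers of $J$.

Our results are the following, where $h$ is the topological entropy of the geodesic flow and $T$ is the duration of the motion. (i) On a symmetric space of compact type and rank $k$, for every potential and all boundary data, each homotopy class contains at least a constant times $E^{k/2}$ local minimizers of action at most $E$, for large $E$ (Theorem \ref{thm: sym}). They are protected by barriers of height at least a constant times $E^{3/4}$. (ii) Any hyperbolic set of the geodesic flow, even a single closed orbit, produces infinitely many local minimizers for an open set of endpoints, and its entropy bounds their growth from below (Theorem \ref{thm: hyp}). The growth is exponential for a $C^2$-open and dense set of metrics (Corollary \ref{cor: generic}). (iii) For almost all boundary data, the number of modified cubics of action at most $E$ is at most $\exp\big((h+o(1))\sqrt{ET^3/6}\big)$. On every closed surface the constant $h$ is optimal, even if only local minimizers are counted (Corollary \ref{cor: sharp}). (iv) On every closed Riemannian manifold, $h$ is the growth rate of the average number of locally minimizing cubics (Theorem \ref{thm: mane}).

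The last result is modeled on Ma\~n\'e's formula \cite{mane}, which expresses $h$ through the number of geodesic arcs of all indices. The plan of (ii) and (iii), with hyperbolic sets giving the lower bound and Yomdin's theorem the upper bound, is the one used by Ginzburg, G\"urel and Mazzucchelli \cite{GGM} for the barcode of the geodesic energy. The selection of recurrent orbit segments is due to Katok \cite{katok}. What is specific to $J$ is Lemma \ref{lemma: straight}: a long curve whose action is nearly the least possible for its length is nearly a geodesic. Shortening such a curve lowers its action, but the bending needed to do so can cost far more than is gained.

\section{Riemannian Manifolds and Geodesic Flows}\label{Sec: background}

Throughout, $Q$ is a closed connected manifold of dimension $n\ge2$ with a $C^\infty$ Riemannian metric. We write $\frac{D}{dt}$ for the Levi-Civita derivative along a curve, $R$ for the curvature, $d$ for distance and $L$ for length. The tangent bundle $TQ$ and the unit tangent bundle $SQ$ carry the Sasaki metric and its volume. We denote their exponential maps by $\Exp$ and their projection to $Q$ by $\pi$. The letter $C$ stands for constants which may change from line to line.

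Let $\phi_t$ be the geodesic flow, $\X$ its generator and $f=\phi_1$. The orbits of $\phi_t$ are geodesics of the Sasaki metric, so $\Exp_\theta(t\X)=\phi_t\theta$. The velocity of an $H^2$ curve $\alpha$ follows $\X$ up to a vertical error equal to its acceleration. By Gronwall's inequality, if $\|\dot\alpha\|\le2$ and $|t'-t|\le2$, then
\begin{equation}\label{eq: gronwall}
d\big(\dot\alpha(t'),\phi_{t'-t}\dot\alpha(t)\big)\le C\,\Big|\int_t^{t'}\Big\|\frac{D\dot\alpha}{ds}\Big\|\,ds\Big|.
\end{equation}
Suppose that vectors $\zeta_0,\dots,\zeta_N$ along an orbit of $f$ satisfy $\zeta_{j+1}=df\,\zeta_j+e_j$. For any field of projections $P$ commuting with $df$, we have
\begin{equation}\label{eq: duhamel}
P\zeta_j=df^{j}P\zeta_0+\sum_{i=0}^{j-1}df^{j-i-1}Pe_i=df^{j-N}P\zeta_N-\sum_{i=j}^{N-1}df^{j-i-1}Pe_i .
\end{equation}

For a diffeomorphism $F$ of a closed Riemannian manifold, put $d_N(x,y)=\max_{0\le j\le N}d(F^jx,F^jy)$, and let $B_N(x,r)$ be the open balls of this metric. A set is \textit{$(N,r)$-separated} if its points are at mutual $d_N$-distance at least $r$. For a compact $\phi_t$-invariant set $\Lambda\subset SQ$, let $h(\Lambda)$ be the topological entropy of $f|_\Lambda$, and put $h=h(SQ)$. By the variational principle, $h(\Lambda)$ is the supremum of the entropies $h_\mu$ of the $f$-ergodic probability measures $\mu$ on $\Lambda$.

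\begin{lemma}\label{lemma: separated}
Let $\mu$ be $f$-ergodic and $h'<h_\mu$. There is $r_0>0$ such that, for any Borel sets $A_N\subset SQ$ with $\liminf\mu(A_N)>0$, and all large $N$, the set $A_N$ contains an $(N,r_0)$-separated set with at least $e^{h'N}$ points.
\end{lemma}

\noindent\textit{Proof:} Put $H_r(\theta)=\liminf_N-\frac1N\log\mu(B_N(\theta,r))$. Since $fB_{N+1}(\theta,r)\subset B_N(f\theta,r)$, we have $H_r\ge H_r\circ f$, so $H_r$ is almost everywhere constant. The Brin--Katok theorem \cite{BK} states that $H_r\to h_\mu$ almost everywhere as $r\to0$. Choose $r_0$ and $h''$ with $H_{r_0}>h''>h'$. The set $G_N$ on which $\mu(B_N(\theta,r_0))\le e^{-h''N}$ has measure tending to $1$. The balls centered at a maximal $(N,r_0)$-separated subset of $A_N\cap G_N$ cover $A_N\cap G_N$, so there are at least $\mu(A_N\cap G_N)e^{h''N}$ of them. $\hfill\square$

\medskip

We will use the following form of the Oseledets--Pesin theory \cite{BP}, applied to $f$ as a map of $TQ$. Given an $f$-ergodic measure $\mu$ on $SQ$, let $P^-$ and $P^+$ be the complementary projections of $T_\theta TQ$ associated with the non-positive and the positive Lyapunov exponents. For each $\delta>0$ there is a finite measurable function $C_\delta$ such that, almost everywhere and for all $j\ge0$,
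\begin{equation}\label{eq: pesin}
\|df^jP^-_\theta\|\le C_\delta(\theta)e^{\delta j},\qquad \|df^{-j}P^+_\theta\|\le C_\delta(\theta),\qquad C_\delta(f^j\theta)\le C_\delta(\theta)e^{\delta j}.
\end{equation}

A non-empty compact invariant set $\Lambda\subset SQ$ is \textit{hyperbolic} if over $\Lambda$ there is a continuous invariant splitting $TSQ=E^s\oplus\R\X\oplus E^u$, with $E^s$ and $E^u$ contracted at a uniform exponential rate in forward and backward time, respectively. The spaces $E^s$ and $E^u$ are Lagrangian in the contact distribution, so along each orbit they meet $\ker d\pi$ non-trivially only at isolated times \cite[Chapter 2]{paternain}. At all other times,
\begin{equation}\label{eq: transverse}
d\pi\ \text{ is injective on }\ E^s\oplus\R\X\ \text{ and on }\ E^u\oplus\R\X .
\end{equation}
We need two further results from dynamics.

\begin{theorem}\label{thm: horseshoes}
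{\rm (a) \cite{contreras}} The smooth metrics on $Q$ whose geodesic flow has a hyperbolic set of positive entropy contain a $C^2$-open and dense set.

{\rm (b) \cite{katok,LY,LS}} If $n=2$ and $h>0$, then $h$ is the supremum of $h(\Lambda)$ over the hyperbolic sets $\Lambda$.
\end{theorem}

\begin{theorem}\label{thm: yomdin}{\rm \cite{yomdin,gromov}}
Let $F$ be a $C^\infty$ diffeomorphism of a closed Riemannian manifold $\Sigma$. Consider a $C^\infty$-bounded family of maps $\iota$ from a compact manifold, possibly with boundary, into $\Sigma$. For every $\delta>0$ there are $r,C>0$ such that
$$\vol\big(F^N\circ\iota\,|_{\iota^{-1}B_N(x,r)}\big)\le Ce^{\delta N}$$
for all $\iota$, $x$ and $N$, where volume is counted with multiplicity.
\end{theorem}

\section{The Number of Local Minimizers in the Variational Obstacle Avoidance Problem}

\textit{Boundary data} consist of a time $T>0$ and vectors $\xi\in T_{p_0}Q$ and $\eta\in T_{p_1}Q$. Let $\Omega=\Omega^T_{\xi,\eta}$ be the set of $H^2$ curves $q:[0,T]\to Q$ with $\dot q(0)=\xi$ and $\dot q(T)=\eta$, equipped with the $C^1$ topology. An \textit{artificial potential} is any smooth function $V:Q\to[0,\infty)$.

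\medskip
\noindent\textbf{Variational obstacle avoidance problem:} Minimize over $\Omega$ the action
$$J(q)=\int_0^T\Big(\frac12\Big\|\frac{D\dot q}{dt}\Big\|^2+V(q)\Big)dt.$$

As in \cite{goodman}, a curve is an \textit{$\Omega$-local minimizer} if it minimizes $J$ on some $C^1$ neighborhood in $\Omega$. The critical points of $J$ are the \textit{modified cubic polynomials}, that is, the smooth solutions of
\begin{equation}\label{eq: EL}
\frac{D^3\dot q}{dt^3}+R\Big(\frac{D\dot q}{dt},\dot q\Big)\dot q+\grad V(q)=0
\end{equation}
(see \cite{BCC,GC}). In particular, the minimizers found below belong to the piecewise smooth class used in \cite{goodman}.

Traversing a geodesic of length $\ell$ from rest to rest, with arclength a cubic polynomial in time, gives $\frac12\int\|\frac{D}{dt}\dot q\|^2dt=6\ell^2/T^3$. This suggests the following normalization.

\begin{definition}
$\Min(\ell)$ is the number of $\Omega$-local minimizers with $J\le6\ell^2/T^3$, and $\Crit(\ell)$ is the number of modified cubic polynomials in $\Omega$ satisfying the same bound.
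\end{definition}

For $c>0$, the substitution $q(t)\mapsto q(ct)$ transforms the problem according to
\begin{equation}\label{eq: scaling}
(T,\xi,\eta,V,J)\longmapsto(T/c,\ c\xi,\ c\eta,\ c^4V,\ c^3J),
\end{equation}
and preserves $\Min$ and $\Crit$. We therefore take $T=1$ in the lemmas and proofs of Sections \ref{Sec: wells}--\ref{Sec: hyp}.

\subsection{Wells of $J$ and long curves}\label{Sec: wells}

\begin{definition}
A well at level $E$ is a non-empty subset $W$ of $\{J\le E\}$ which is both open and closed in $\{J\le E\}$. Its depth is $E-\inf_WJ$.
\end{definition}

A continuous deformation can leave a well only by raising the action above $E$. We will construct wells as follows. If $\Delta:\Omega\to\R$ is continuous, the set $W=\{J\le E,\ \Delta\le r\}$ is non-empty, and $\Delta<r$ on $W$, then $W$ is a well.

\begin{lemma}\label{lemma: well}
$J$ attains its minimum on every well, and does so at an $\Omega$-local minimizer.
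\end{lemma}

\noindent\textit{Proof:} On $\{J\le E\}$ we have $\|\dot q\|\le\|\xi\|+\sqrt{2E}$. Embed $Q$ isometrically in a Euclidean space, so that $\ddot q=\frac{D}{dt}\dot q+\mathrm{II}(\dot q,\dot q)$. A minimizing sequence in $W$ is then bounded in $H^2$, and a subsequence converges to some $q\in\Omega$, weakly in $H^2$ and strongly in $C^1$. The covariant accelerations converge weakly in $L^2$, so $J(q)\le\inf_WJ$. Since $W$ is closed, $q\in W$. Since $W$ is open in $\{J\le E\}$, every curve near $q$ either lies in $W$ or has action greater than $E$. $\hfill\square$

\begin{definition}
A curve $q\in\Omega$ is $\epsilon$-straight if there is an interval $[t_0,t_1]$ on which $\dot q\ne0$, such that $\int_{t_0}^{t_1}\|\frac{D}{dt}(\dot q/\|\dot q\|)\|dt\le\epsilon$ and each of the two remaining arcs of $q$ has length at most $\epsilon$.
\end{definition}

For $0<\epsilon\le1$, we put
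$$\beta=\frac{\epsilon^{5/2}}{18},\qquad\rho=\Big(\frac{\beta}{180}\Big)^2\le\epsilon,\qquad E_\epsilon(\ell)=6\ell^2+\beta\ell^{3/2}.$$
In the next two lemmas, how large $\ell$ must be depends only on $\epsilon$, $\|\xi\|$, $\|\eta\|$ and $\max V$.

\begin{lemma}\label{lemma: straight}
For large $\ell$, every $q\in\Omega$ with $L(q)\ge\ell-1$ and $J(q)\le E_\epsilon(\ell)$ is $\epsilon$-straight.
\end{lemma}

\noindent\textit{Proof:} Let $L=L(q)$ and $u=\|\dot q\|\in H^1$, and put $e=\dot q/u$ where $u>0$. Write $u=6Lt(1-t)+w$. Then $\int_0^1w\,dt=0$, $w(0)=\|\xi\|$ and $w(1)=\|\eta\|$. We split the acceleration into tangential and normal parts, and integrate the cross term in $\int\dot u^2dt$ by parts. This gives, for any $q\in\Omega$,
\begin{equation}\label{eq: basic}
2J(q)\ge12L^2-12L(\|\xi\|+\|\eta\|)+\int_0^1\dot w^2dt+\int_{u>0}u^2\Big\|\frac{De}{dt}\Big\|^2dt.
\end{equation}
Since $\ell\le L+1$ and $L$ is large, the sum of the two integrals is at most $M:=3\beta L^{3/2}$.

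Put $\tau=\frac13\sqrt{\epsilon/L}$, so that $M/\tau=\epsilon^2L^2/2$. For large $L$ we have $\|\xi\|\le L\tau$, and hence
$$|w(t)|\le\|\xi\|+\sqrt{Mt}\le2L\max(t,\tau).$$
On $[0,\tau]$ this yields $u\le8L\tau$, so the initial arc has length at most $8L\tau^2\le\epsilon$. On $[\tau,\frac12]$ it yields $u\ge3Lt-2Lt=Lt$. The same estimates hold from the other endpoint. By the Cauchy--Schwarz inequality,
$$\Big(\int_\tau^{1-\tau}\Big\|\frac{De}{dt}\Big\|dt\Big)^2\le M\int_\tau^{1-\tau}\frac{dt}{u^2}\le\frac{2M}{L^2\tau}=\epsilon^2.\eqno\square$$

\begin{lemma}\label{lemma: test}
Let $\ell$ be large, and let $\gamma:[0,\ell]\to Q$ be a unit speed geodesic with $d(p_0,\gamma(0))\le\rho$ and $d(p_1,\gamma(\ell))\le\rho$. There is $q_\gamma\in\Omega$ with $J(q_\gamma)\le E_\epsilon(\ell)-\frac12\beta\ell^{3/2}$ which consists of a monotone reparametrization of $\gamma$, preceded and followed by arcs of length at most $2\rho$. If $\gamma$ joins $p_0$ to $p_1$, each of these two arcs runs along a geodesic and retraces it.
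\end{lemma}

\noindent\textit{Proof:} Put $\tau=\sqrt{\rho/\ell}$. On $[0,\tau]$ use $\exp_{p_0}(t(1-t/\tau)^2\xi)$. This curve returns to $p_0$ at rest, has length at most $\tau\|\xi\|\le\rho$, and contributes $2\|\xi\|^2/\tau$ to the acceleration term. On $[\tau,2\tau]$, move from rest to rest along a minimal geodesic from $p_0$ to $\gamma(0)$, at a cost of at most $6\rho^2/\tau^3$. Treat $[1-2\tau,1]$ symmetrically, and traverse $\gamma$ from rest to rest in the remaining time. The action is at most
$$\frac{6\ell^2}{(1-4\tau)^3}+\frac{12\rho^2}{\tau^3}+\frac{2\|\xi\|^2+2\|\eta\|^2}{\tau}+\max V=6\ell^2+84\sqrt\rho\,\ell^{3/2}+O(\ell),$$
and $84\sqrt\rho<\beta/2$. $\hfill\square$

\medskip

The boundary velocities and the potential enter these lemmas only through terms of order at most $\ell$, while bending costs order $\ell^{3/2}$. This is why the next two theorems make no assumption on them.

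\subsection{$\Omega$-local minimizers on symmetric spaces}

\begin{theorem}\label{thm: sym}
Let $Q$ be a symmetric space of compact type and rank $k$. Fix any potential, any boundary data, and any homotopy class of paths from $p_0$ to $p_1$. There is $b>0$ such that, for all large $\ell$, this class contains at least $b\ell^k$ $\Omega$-local minimizers with $J\le6\ell^2/T^3$. They lie in disjoint wells of depth at least $b\ell^{3/2}$.
\end{theorem}

\noindent\textit{Proof:} We attach to each curve a vector-valued length, and show that on suitable $\epsilon$-straight curves it stays close to a discrete set.

Let $G$ be the identity component of the isometry group, with an auxiliary bi-invariant metric. Let $K$ be the identity component of the stabilizer of $p_0$, and $\mathfrak g=\mathfrak k\oplus\mathfrak p$ the Cartan decomposition, with $\mathfrak p=T_{p_0}Q$. The homotopy class contains a geodesic $\exp(tZ_0)p_0$, $0\le t\le1$. Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ containing $Z_0$, and an open Weyl chamber $\mathfrak c\subset\mathfrak a$. We use the following standard facts \cite{helgason}.
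\begin{itemize}
\item $\mathcal F=\exp(\mathfrak a)p_0$ is an embedded, totally geodesic flat torus $\mathfrak a/\Gamma$ of dimension $k$.
\item The $\Ad K$-orbit of $X\in\mathfrak p$ meets $\overline{\mathfrak c}$ in exactly one point $\Pi(X)$. The map $\Pi$ is continuous and positively homogeneous, and preserves norms.
\item The map $K\times\mathfrak c\to\Pi^{-1}(\mathfrak c)$, $(\sigma,\nu)\mapsto\Ad_\sigma\nu$, is a smooth principal bundle with compact fibers over an open subset of $\mathfrak p$.
\item Each $q\in\Omega$ has a unique lift $q=g(t)p_0$ with $g(0)=1$ and $X:=g^{-1}\dot g\in\mathfrak p$. The vector $X(t)$ is the parallel transport of $\dot q(t)$ back to $p_0$ along $q$.
\end{itemize}
Define
$$Z(q)=\int_0^1\Pi(X(t))\,dt\in\mathfrak a.$$
This is a continuous function on $\Omega$, and $\|Z(q)\|\le L(q)$.

\textit{Step 1: a discrete set.} Let $\mathcal D=\{Z\in\mathfrak a:\exp(Z)p_0\in Kp_1\}$, which contains $Z_0+\Gamma$. Consider the inner product of a Killing field from $\mathfrak k$ with a parallel field on $\mathcal F$. By the Jacobi equation, it is affine along the geodesics of $\mathcal F$. It is bounded and vanishes at $p_0$, so it is zero. Thus the compact submanifolds $Kp_1$ and $\mathcal F$ meet orthogonally, hence in a finite set, and $\mathcal D$ is a finite union of cosets of $\Gamma$.

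Choose $r\in(0,1]$ such that distinct points of $\mathcal D$ are more than $2r$ apart. By compactness of $\mathcal F$, there is $r'>0$ such that, for $Z\in\mathfrak a$,
\begin{equation}\label{eq: quant}
d(\exp(Z)p_0,Kp_1)\le r'\quad\Longrightarrow\quad\operatorname{dist}(Z,\mathcal D)<r.
\end{equation}

\textit{Step 2: the candidate wells.} Fix a unit vector $\nu_0\in\mathfrak c$ and $\delta>0$ such that the closed ball $\mathcal B\subset\mathfrak a$ of radius $2\delta$ about $\nu_0$ lies in $\mathfrak c$. Let $m$ be the order of the finite group $\pi_1(Q)$. Consider the vectors
\begin{equation}\label{eq: lattice}
Z_*\in Z_0+m\Gamma\qquad\text{with}\qquad\|Z_*/\ell_*-\nu_0\|\le\delta,\quad\text{where }\ell_*=\|Z_*\|.
\end{equation}
The homomorphism $\Gamma\to\pi_1(Q)$ vanishes on $m\Gamma$. Hence $\gamma(x)=\exp(xZ_*/\ell_*)p_0$, $0\le x\le\ell_*$, joins $p_0$ to $p_1$ in the given class. Let $W(Z_*)$ be the set of $q\in\Omega$ in that class with
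$$J(q)\le E_\epsilon(\ell_*),\qquad\|Z(q)-Z_*\|\le r.$$
Here $\epsilon\le r/4$ will be small and independent of $Z_*$, and $\ell_*$ will be large. These sets are pairwise disjoint. Parallel transport along the initial arc of the curve $q_\gamma$ of Lemma \ref{lemma: test} is trivial. Therefore $\|Z(q_\gamma)-Z_*\|\le4\rho\le r$, and $q_\gamma\in W(Z_*)$.

\textit{Step 3: the inequality is strict.} Let $q\in W(Z_*)$. Then $L=L(q)\ge\ell_*-1$, so $q$ is $\epsilon$-straight by Lemma \ref{lemma: straight}. On $[t_0,t_1]$ write $X=uY$ with $u=\|\dot q\|$, and put $\nu=\Pi(Y)$. We have $\int_{t_0}^{t_1}\|\dot Y\|dt\le\epsilon$. If $\omega$ is a modulus of continuity of $\Pi$ on the unit sphere, it follows that
$$\|Z(q)-L\nu(t)\|\le L\omega(\epsilon)+4\epsilon\qquad(t_0\le t\le t_1).$$
Since $\|Z(q)-Z_*\|\le1$, the unit vector $\nu(t)$ lies in $\mathcal B$ once $\epsilon$ is small and $\ell_*$ is large. Thus $Y$ stays in the compact set $\Pi^{-1}(\mathcal B)$. Lifting it by a fixed principal connection, we obtain $\sigma(t)\in K$ with $Y=\Ad_\sigma\nu$ and $\int_{t_0}^{t_1}\|\dot\sigma\|dt\le C\epsilon$. Here and below, $C$ is independent of $\epsilon$, $Z_*$ and $q$.

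Put $A(t)=\int_{t_0}^tu\nu\,ds\in\mathfrak a$ and $z=g\sigma\exp(-A)$. Because $\mathfrak a$ is abelian,
$$z^{-1}\dot z=\Ad_{\exp A}\big(u\nu+\sigma^{-1}\dot\sigma\big)-u\nu=\Ad_{\exp A}(\sigma^{-1}\dot\sigma).$$
So the path $z$ has length at most $C\epsilon$, however long $q$ is. Its initial point $g(t_0)\sigma(t_0)$ is within $C\epsilon$ of $\sigma(t_0)\in K$. Moreover,
$$q(t_1)=z(t_1)\exp(A(t_1))p_0,\qquad d(q(t_1),p_1)\le\epsilon,\qquad\|A(t_1)-Z(q)\|\le2\epsilon.$$
Together these give $d\big(\exp(Z(q))p_0,\sigma(t_0)^{-1}p_1\big)\le C\epsilon$. We fix $\epsilon$ so that also $C\epsilon\le r'$. By \eqref{eq: quant}, $Z(q)$ is at distance less than $r$ from a point of $\mathcal D$, and that point can only be $Z_*$.

Homotopy classes are open and closed, so $W(Z_*)$ is a well. Its depth is at least $\frac12\beta\ell_*^{3/2}$. For large $\ell$, the number of vectors \eqref{eq: lattice} with $\ell/4\le\ell_*\le\ell/2$ is at least a positive constant times $\ell^k$, and each satisfies $E_\epsilon(\ell_*)\le6\ell^2$. Lemma \ref{lemma: well} completes the proof. $\hfill\square$

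\medskip

The theorem applies to spheres, projective spaces, Grassmannians, and compact semisimple Lie groups with bi-invariant metrics. On the unit sphere, $Z(q)$ is just the length. If $p_1\ne\pm p_0$, there is a well for the geodesic of length $d(p_0,p_1)+2\pi j$ for each large $j$, although this geodesic has Morse index $2j(n-1)$.

These minimizers need not avoid the obstacle. Along the middle arc of an $\epsilon$-straight curve on the sphere, the bivector $q\wedge\dot q/\|\dot q\|$ varies by at most $\epsilon$. The minimizers therefore wind around the great circle through $p_0$ and $p_1$, at distance $O(\epsilon)$ from it. If an open obstacle meets this circle, then infinitely many $\Omega$-local minimizers run through it, whichever potential is chosen.

\subsection{$\Omega$-local minimizers near hyperbolic sets}\label{Sec: hyp}

\begin{theorem}\label{thm: hyp}
Let $\Lambda$ be a hyperbolic set of the geodesic flow, and let $h'<h(\Lambda)$ be a real number. There is a non-empty open set $U\subset Q$ with the following property. For every potential and all boundary data with $p_0,p_1\in U$, there are infinitely many $\Omega$-local minimizers, and $\Min(\ell)\ge e^{h'\ell}$ for all large $\ell$.
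\end{theorem}

\noindent\textit{Proof:} Choose an $f$-ergodic measure $\mu$ on $\Lambda$ and $h''$ with $h'<h''<h_\mu$. Replacing $\mu$ by its image under some $\phi_t$, we may assume that \eqref{eq: transverse} holds at a point $\theta_*$ of its support. It then holds uniformly on a neighborhood $B_0$ of $\theta_*$ in $\Lambda$. Let $r_0$ be given by Lemma \ref{lemma: separated} for $h''$.

Below, $C$ depends only on $Q$, $\Lambda$ and $B_0$. We take $r>0$ small in terms of these constants and $r_0$, and put $\epsilon=r^2$. This determines $\rho\le r^2$. Let $U$ be the open ball of radius $\rho/2$ about $\pi\theta_*$, and put $B=B_0\cap\pi^{-1}U$, so that $\mu(B)>0$.

\textit{Step 1: the candidate wells.} Fix the potential and the boundary data. Let $m$ be a large integer and $\theta\in B\cap f^{-m}B$. Put $\gamma(x)=\pi\phi_x\theta$ and $\theta_j=f^j\theta$. For $q\in\Omega$, let $s_q(t)=\int_0^t\|\dot q\|$, and define
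$$\Delta(q)=|L(q)-m|+\max_td\big(q(t),\gamma(s_q(t))\big),\qquad W(\theta)=\{J\le E_\epsilon(m),\ \Delta\le r\}.$$
The function $\Delta$ is continuous. Lemma \ref{lemma: test}, applied to $\gamma|_{[0,m]}$, gives a curve with $\Delta\le10\rho\le r$, so $W(\theta)$ is non-empty. We will show that $\Delta\le Cr^2$ on $W(\theta)$. For small $r$, this makes $W(\theta)$ a well.

\textit{Step 2: linearization.} A curve $q\in W(\theta)$, of length $L$, is $\epsilon$-straight by Lemma \ref{lemma: straight}. Parametrize its middle arc by $x=s_q(t)$, and extend it by geodesics to a unit speed curve $\alpha:\R\to Q$. The total curvature of $\alpha$ is at most $r^2$, and
\begin{equation}\label{eq: ends}
d(\alpha(0),\gamma(0))\le3r^2,\qquad d(\alpha(L),\gamma(m))\le3r^2.
\end{equation}
On the middle arc, $d(\alpha(x),\gamma(x))\le r$. For a fixed small $s>0$, the map $v\mapsto(\pi v,\pi\phi_sv)$ embeds $SQ$ in $Q\times Q$. Together with \eqref{eq: gronwall}, this shows that
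\begin{equation}\label{eq: close}
\dot\alpha(j)=\Exp_{\theta_j}\zeta_j\quad\text{with}\quad\zeta_j\in T_{\theta_j}SQ,\quad\|\zeta_j\|\le Cr\qquad(0\le j\le m).
\end{equation}

Write $\zeta=\zeta^s+\zeta^c+\zeta^u$ according to the hyperbolic splitting. The map $\Exp_{\theta_{j+1}}^{-1}\circ f\circ\Exp_{\theta_j}-df$ vanishes on $\R\X$ near the origin, and its derivative at $\zeta$ is $O(\|\zeta\|)$. Its value at $\zeta_j$ therefore has norm at most $Cr(\|\zeta_j^s\|+\|\zeta_j^u\|)$. Using \eqref{eq: gronwall} again, we obtain $\zeta_{j+1}=df\,\zeta_j+e_j$ with
$$\sum_j\|e_j\|\le Cr^2+CrS,\qquad S:=\sum_{j=0}^m\big(\|\zeta_j^s\|+\|\zeta_j^u\|\big).$$
Apply the first formula in \eqref{eq: duhamel} to $\zeta^s$ and the second to $\zeta^u$. Summing the geometric series gives $S\le Cr+C\sum\|e_j\|$. For small $r$ we conclude that $S\le Cr$ and $\sum\|e_j\|\le Cr^2$. If $m$ is large in terms of $r$, the same formulas now give
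\begin{equation}\label{eq: cross}
\|\zeta_0^u\|+\|\zeta_m^s\|\le Cr^2.
\end{equation}

\textit{Step 3: the boundary conditions.} By \eqref{eq: ends} and Taylor's formula, $\|d\pi\,\zeta_0\|\le Cr^2$. With \eqref{eq: cross} and \eqref{eq: transverse}, this implies $\|\zeta_0\|\le Cr^2$. Since $df\,\X=\X$, the first formula in \eqref{eq: duhamel} gives $\|\zeta_j^s\|+\|\zeta_j^c\|\le Cr^2$ for all $j$.

At the other end, $|L-m|\le r$, and $\dot\alpha(L)$ is within $Cr^2$ of $\phi_{L-m}\dot\alpha(m)$. So \eqref{eq: ends} and Taylor's formula give
$$\big\|d\pi\big(\zeta_m^u+(L-m)\X\big)\big\|\le Cr^2.$$
By \eqref{eq: transverse}, $\|\zeta_m^u\|+|L-m|\le Cr^2$. The second formula in \eqref{eq: duhamel} then bounds every $\|\zeta_j^u\|$ by $Cr^2$. It follows from \eqref{eq: gronwall} that $d(\alpha(x),\gamma(x))\le Cr^2$ on $[0,L]$. The end arcs of $q$ have length at most $r^2$, so $\Delta(q)\le Cr^2$, as claimed.

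\textit{Step 4: counting.} Fix $\delta>0$, and let $A_N$ be the set of points of $B$ which return to $B$ at some integer time in $[N,(1+\delta)N]$. By Birkhoff's theorem, $\mu(A_N)\to\mu(B)$. Lemma \ref{lemma: separated} and the pigeonhole principle give, for each large $N$, an integer $m\in[N,(1+\delta)N]$ and an $(N,r_0)$-separated subset of $B\cap f^{-m}B$ with at least $e^{h''N}/(\delta N+1)$ points. By \eqref{eq: close}, the corresponding wells are disjoint if $2Cr<r_0$.

Each well contains an $\Omega$-local minimizer of length at least $m-1$, so there are infinitely many in total. If $\ell$ is large and $N=\lfloor\ell/(1+2\delta)\rfloor$, then $E_\epsilon(m)\le6\ell^2$. Choosing $\delta$ with $h''/(1+2\delta)>h'$ proves the bound on $\Min(\ell)$. $\hfill\square$

\medskip

Combining this with Theorem \ref{thm: horseshoes}(a) gives the following.

\begin{corollary}\label{cor: generic}
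For each metric in a $C^2$-open and dense set of metrics on $Q$, there are $b>0$ and a non-empty open set $U\subset Q$ with the following property. For every potential, all boundary data with $p_0,p_1\in U$, and all large $E$, there are at least $\exp(b\sqrt{ET^3})$ $\Omega$-local minimizers of action at most $E$.
\end{corollary}

This includes positively curved metrics close to the round sphere. We also note that the minimizers of Theorems \ref{thm: sym} and \ref{thm: hyp} are typically non-degenerate. For fixed $T$ and $\xi$, almost every $\eta$ is a regular value of the bi-exponential map, by Sard's theorem. For such $\eta$, the times $0$ and $T$ are not biconjugate along any modified cubic in $\Omega$ \cite[Section 3.2]{goodman}. The index form of each $\Omega$-local minimizer is then positive semidefinite with trivial kernel, hence positive definite.

\subsection{An upper bound for the number of modified cubics}

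We now bound the number of all critical points. These may stop, turn, and be far from any single geodesic. After a change of time, however, a modified cubic of large action spends almost all of its time close to the geodesic flow.

\begin{proposition}\label{prop: upper}
Fix a potential and $A>1$. Let $n_\ell(T,\xi,\eta)$ be the number of modified cubic polynomials in $\Omega^T_{\xi,\eta}$ with $L\le\ell$ and $J\le A\ell^2$. Then
$$\limsup_{\ell\to\infty}\frac1\ell\log\ \sup_{\xi\in TQ}\int_{1/A}^A\int_{TQ}n_\ell(T,\xi,\eta)\,d\eta\,dT\le h.$$
\end{proposition}

\noindent\textit{Proof:} \textit{Step 1: a compact phase space.} On the bundle over $Q$ with fibers $(T_qQ)^3\times\R$, consider the vector field $\mathcal Y$ given by
$$\dot q=v,\quad\frac{Dv}{dt}=a,\quad\frac{Da}{dt}=b,\quad\frac{Db}{dt}=-R(a,v)v-w^4\grad V,\quad\dot w=0.$$
For $w=1$ this is \eqref{eq: EL}. Away from the zero section, put
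$$\lambda=\big(\|v\|^{12}+\|a\|^6+\|b\|^4+w^{12}\big)^{1/12}.$$
The smooth field $\mathcal Y/\lambda$ is invariant under the dilations $(v,a,b,w)\mapsto(cv,c^2a,c^3b,cw)$, $c>0$. It descends to the quotient, which is a sphere bundle with coordinates $(\hat v,\hat a,\hat b,\hat w)=(v/\lambda,a/\lambda^2,b/\lambda^3,w/\lambda)$. We add a clock $\tau\in\R/2A\Z$ obeying $d\tau/ds=\hat w$. The result is a $C^\infty$ flow $\psi_s$ on a closed manifold $\Sigma$, on which we fix a Riemannian metric. Put $F=\psi_1$.

The set $\mathcal K=\{\hat a=0,\ \hat b=0,\ \hat w=0\}=SQ\times\R/2A\Z$ is invariant. On it $\psi_s=\phi_s\times\mathrm{id}$, so $F|_{\mathcal K}$ has entropy $h$.

Each modified cubic, with $w=1$ and $\tau=t$, defines an orbit segment of $\psi$ with $ds=\lambda\,dt$. Its duration is $S=\int_0^T\lambda\,dt\ge T\ge1/A$. The quantity $d\log\lambda/ds$ is a smooth function on $\Sigma$, and so is bounded.

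\textit{Step 2: concentration near $\mathcal K$.} Let $\sigma>0$ and let $O$ be an open neighborhood of $\mathcal K$. We claim that, for large $\ell$, the orbit of each curve counted in the proposition lies in $O$ whenever $\lambda\ge\sigma\ell$.

Otherwise there are points on such orbits, with $\ell\to\infty$ and $\lambda\ge\sigma\ell$, which converge to a point $z\notin\mathcal K$. Each is an endpoint of a subsegment of duration $1/(2A)$, on which $\lambda\ge\sigma\ell/C$. On this subsegment,
$$\int\|\hat a\|^2ds=\int\lambda^{-3}\|a\|^2dt\le\frac{C\ell^2}{(\sigma\ell)^3}\longrightarrow0.$$
Hence $\hat a$ vanishes on an orbit segment with endpoint $z$. So does $\hat b$, because $b=\frac{D}{dt}a$. Also $\hat w=1/\lambda\to0$. Thus $z\in\mathcal K$, a contradiction.

Shrink $O$ so that $\|\hat v\|>1/(1+\sigma)$ on it. The claim gives $\lambda\le\sigma\ell+(1+\sigma)\|\dot q\|$ along the whole curve. Moreover $\|\dot q\|\le\ell/T+\sqrt{2AT}\,\ell$. Therefore
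\begin{equation}\label{eq: duration}
S\le(1+\sigma+A\sigma)\ell,\qquad\lambda\le C\ell,
\end{equation}
and the orbit spends an $s$-time of at most $A\sigma\ell$ outside $O$.

\textit{Step 3: volume growth.} The orbits with initial velocity $\xi$ start on the $2n$-sphere $D_\xi\subset\Sigma$ formed by the classes of the non-zero points $(w\xi,a,b,w)$, with $\tau=0$. This sphere depends only on the line through $(\xi,1)$ in $T_{p_0}Q\times\R$. The space of all such lines, including those with zero last component, is compact. Hence, in suitable parametrizations, the maps
$$\iota_\xi:D_\xi\times[0,1]\to\Sigma,\qquad\iota_\xi(z,s)=\psi_sz,$$
form a $C^\infty$-bounded family.

For a counted curve with initial point $z$, write $S=N+s$ with $N$ an integer and $0\le s<1$. Its final point is $F^N\iota_\xi(z,s)$. Let $\mathcal A_N$ be the Borel set of pairs $(z,s)$ arising in this way, as $T$ and $\eta$ vary.

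Fix $\delta>0$, and let $r$ be given by Theorem \ref{thm: yomdin}. Choose an integer $m\ge(\log2)/\delta$ so large that $\mathcal K$ is covered by at most $e^{(h+\delta)m}$ balls $B_m(x,r/2)$ of $\Sigma$. Let $O'$ be their union. Add finitely many such balls, say $P\ge1$, to cover $\Sigma$. In Step 2, choose $O$ so that $\psi_{-s}O\subset O'$ for $0\le s\le1$.

For $x\in\iota_\xi(\mathcal A_N)$, record a ball containing each point $F^{jm}x$ with $0\le jm\le N$, using the first family whenever possible. If one of these points is outside $O'$, the orbit is outside $O$ for the next unit of time. This happens for at most $A\sigma\ell+1$ indices. So the number of possible records is at most
$$2^{N/m+1}\,e^{(h+\delta)(N+m)}\,P^{A\sigma\ell+1}.$$
Points with the same record lie in a single ball $B_N(x,r)$. We now choose $\sigma$ small in terms of $A$, $\delta$ and $P$. Theorem \ref{thm: yomdin} and \eqref{eq: duration} give, uniformly in $\xi$ and $N$,
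$$\vol\big(F^N\circ\iota_\xi|_{\mathcal A_N}\big)\le Ce^{(h+3\delta)N}P^{A\sigma\ell}\le Ce^{(h+4\delta)\ell}.$$

\textit{Step 4: the area formula.} The data $(T,\eta)$ are recovered from the final point by the map $(\tau,\hat v/\hat w)$. By \eqref{eq: duration}, its differential has norm at most $C\ell^2$ at all final points. Its target has dimension $2n+1$, as does $D_\xi\times[0,1]$. Distinct curves with the same data have distinct initial points $z$. Applying the area formula and summing over $N\le C\ell$, we bound the integral in the statement by $C\ell^{4n+3}e^{(h+4\delta)\ell}$. Since $\delta$ is arbitrary, the result follows. $\hfill\square$

\begin{corollary}\label{cor: sharp}
{\rm (a)} For every potential, every $\xi$ and almost every $(T,\eta)$,
$$\limsup_{\ell\to\infty}\frac1\ell\log\Crit(\ell)\le h.$$

{\rm (b)} Let $Q$ be any closed Riemannian surface and $\delta>0$. There is a non-empty open set $U\subset Q$ such that, for every potential, every $\xi\in TU$ and almost every $(T,\eta)\in(0,\infty)\times TU$,
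$$e^{(h-\delta)\ell}\le\Min(\ell)\le\Crit(\ell)\le e^{(h+\delta)\ell}\qquad\text{for all large }\ell.$$
\end{corollary}

\noindent\textit{Proof:} By \eqref{eq: scaling} and \eqref{eq: basic}, the bound $J\le6\ell^2/T^3$ implies $L\le\ell+T(\|\xi\|+\|\eta\|)$. Hence $\Crit(\ell)\le n_j(T,\xi,\eta)$ for every integer $j\ge\ell+T(\|\xi\|+\|\eta\|)$, provided $A>\max(T,1/T,6/T^3)$. By Proposition \ref{prop: upper}, Markov's inequality and the Borel--Cantelli lemma, $\limsup\frac1j\log n_j\le h$ for almost every $(T,\eta)\in[1/A,A]\times TQ$. Letting $A$ run through the integers proves (a).

For (b), the lower bound follows from Theorems \ref{thm: hyp} and \ref{thm: horseshoes}(b) if $h>0$. If $h=0$, it follows from the existence of one minimizer. $\hfill\square$

\subsection{The entropy formula}

In higher dimensions, hyperbolic sets need not carry all the entropy. If the boundary velocities are allowed to vary, they control the directions with zero Lyapunov exponent, and no hyperbolicity is needed.

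\begin{theorem}\label{thm: mane}
Let $Q$ be any closed Riemannian manifold.

{\rm (a)} For $V\equiv0$ and $T=1$, let $m_\ell(\xi,\eta)$ be the number of $\Omega$-local minimizers with $L\le\ell$ and $J\le1$. Then
$$h=\lim_{\ell\to\infty}\frac1\ell\log\int_{TQ\times TQ}m_\ell(\xi,\eta)\,d\xi\,d\eta.$$
The same formula holds if all Riemannian cubics with $L\le\ell$ and $J\le1$ are counted.

{\rm (b)} For every potential, every $h'<h$ and all large $\ell$, there are boundary data $(T,\xi,\eta)$ with at least $e^{h'\ell}$ $\Omega$-local minimizers of length at most $\ell$.
\end{theorem}

\noindent\textit{Proof:} For each integer $j$, minimizing against all admissible variations $\exp_qY$ with $\|Y\|_{C^1}<1/j$ is a closed condition on the initial conditions of a cubic $q$. So local minimizers correspond to a Borel set of initial conditions, and $m_\ell$ is measurable by the area formula.

\textit{Upper bound in (a).} A cubic with $T=1$, $L\le\ell$ and $J\le1$ has $\|\xi\|\le\ell+2$. By \eqref{eq: scaling}, the number of such cubics is at most $n_\ell(T,\xi/T,\eta/T)$ for every $T\in[1,2]$, where $A=2$. Integrate over $T$, $\xi$ and $\eta$. The integration in $\xi$ contributes a factor $O(\ell^n)$, so Proposition \ref{prop: upper} bounds the upper limit by $h$.

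\textit{Construction of wells.} Given $h'<h$, choose an $f$-ergodic measure $\mu$ on $SQ$, a number $h''<h_\mu$ and $\delta>0$ with $h''-24n\delta>h'$. Choose a set $B$ of positive measure on which \eqref{eq: pesin} holds along the whole orbit and $C_\delta$ is bounded. For $\theta\in B$, $\theta_j=f^j\theta$ and $0\le i\le j\le N$, we then have
\begin{equation}\label{eq: tempered}
\|df^{j-i}P^-_{\theta_i}\|+\|df^{i-j}P^+_{\theta_j}\|\le Ce^{\delta N}.
\end{equation}
For large $N$, Lemma \ref{lemma: separated} provides an $(N,r_0)$-separated set $\Theta\subset B$ with at least $e^{h''N}$ points.

Put $r=e^{-2\delta N}$. We work on the interval $[0,N]$ with the potential $\kappa V$, where $\kappa>0$ satisfies $\kappa N\max V\le r^4/2$. Say that $(\xi,\eta)$ is \textit{adapted} to $\theta\in\Theta$ if $d(\xi,\theta)\le r^3$ and $d(\eta,\theta_N)\le r^3$. For adapted data, put
$$W(\theta)=\Big\{q\in\Omega^N_{\xi,\eta}:\ J(q)\le r^4,\ \ \max_{0\le j\le N}d(\dot q(j),\theta_j)\le r\Big\}.$$
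We can match the data by changing the geodesic $\pi\phi_t\theta$ by $O(r^3)$ in $C^2$ on $[0,1]$ and on $[N-1,N]$. The resulting curve has $J\le Cr^6+r^4/2$, so $W(\theta)$ is non-empty for large $N$.

Let $q\in W(\theta)$. The integral of $\|\frac{D}{dt}\dot q\|$ over a unit interval is at most $\sqrt2\,r^2$. Thus the speed is $1+O(r)$, and $L(q)\le N+1$. Write $\dot q(j)=\Exp_{\theta_j}\zeta_j$ in $TQ$. By \eqref{eq: gronwall} and Taylor's formula, $\zeta_{j+1}=df\,\zeta_j+e_j$ with $\|e_j\|\le Cr^2$. Also $\|\zeta_0\|,\|\zeta_N\|\le r^3$. Apply the first formula in \eqref{eq: duhamel} to $P^-$ and the second to $P^+$. By \eqref{eq: tempered},
$$\max_j\|\zeta_j\|\le CNe^{\delta N}r^2<r$$
for large $N$. Hence $W(\theta)$ is a well, and it contains an $\Omega$-local minimizer. Since $2r<r_0$, the wells of distinct points of $\Theta$ are disjoint.

\textit{Lower bound in (a).} The data adapted to a given $\theta$ have volume at least $r^{12n}/C$. Rescaling to $[0,1]$ increases this volume, and gives actions at most $N^3r^4\le1$. Therefore
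$$\int_{TQ\times TQ}m_{N+1}\,d\xi\,d\eta\ \ge\ C^{-1}e^{(h''-24n\delta)N}.$$
Taking $N=\lfloor\ell\rfloor-1$ and letting $h'\to h$ proves (a).

\textit{Proof of (b).} The set $SQ\times SQ$ is covered by at most $Cr^{-12n}$ products of balls of radius $r^3$. So one pair $(\xi,\eta)$ is adapted to at least $C^{-1}e^{(h''-24n\delta)N}$ points of $\Theta$. For $N=\lfloor\ell\rfloor-1$ and large $\ell$, this exceeds $e^{h'\ell}$. Finally, \eqref{eq: scaling} with $c=\kappa^{-1/4}$ changes the potential $\kappa V$ into $V$. $\hfill\square$

\section{Conclusion}

The second-order tests for variational obstacle avoidance are in many cases passed by infinitely many homotopic curves. On symmetric spaces of compact type, no choice of smooth potential or boundary data makes the number of $\Omega$-local minimizers finite. On a general closed manifold, their growth is governed by the geodesic flow. Its entropy is the optimal exponent for almost all fixed data on surfaces, and the exact exponent on average for Riemannian cubics in every dimension.

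Two questions are not settled here. We do not know whether every metric on a closed simply connected manifold has infinitely many $\Omega$-local minimizers for all, or almost all, boundary data. In dimension at least three, we have only placed the optimal exponent for fixed data between the supremum of the entropies of hyperbolic sets and $h$.

\begin{thebibliography}{99}

\bibitem{BP} L. Barreira and Ya. Pesin, \textit{Nonuniform Hyperbolicity}, Cambridge University Press, 2007.

\bibitem{BCC} A. Bloch, M. Camarinha and L. Colombo, Variational obstacle avoidance problem on Riemannian manifolds, \textit{Proc. IEEE Conference on Decision and Control}, 2017, arXiv:1703.04703.

\bibitem{BK} M. Brin and A. Katok, On local entropy, in \textit{Geometric Dynamics}, Lecture Notes in Math. 1007, Springer, 1983, 30--38.

\bibitem{CSC} M. Camarinha, F. Silva Leite and P. Crouch, On the geometry of Riemannian cubic polynomials, \textit{Differential Geom. Appl.} 15 (2001), 107--135.

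\bibitem{contreras} G. Contreras, Geodesic flows with positive topological entropy, twist maps and hyperbolicity, \textit{Ann. of Math.} 172 (2010), 761--808.

\bibitem{GGP} R. Giamb\`o, F. Giannoni and P. Piccione, An analytical theory for Riemannian cubic polynomials, \textit{IMA J. Math. Control Inform.} 19 (2002), 445--460.

\bibitem{GGM} V. L. Ginzburg, B. Z. G\"urel and M. Mazzucchelli, Barcode entropy of geodesic flows, arXiv:2212.00943.

\bibitem{goodman} J. R. Goodman, Local minimizers for variational obstacle avoidance on Riemannian manifolds, arXiv:2201.04395.

\bibitem{GC} J. R. Goodman and L. J. Colombo, Reduction of sufficient conditions in variational obstacle avoidance problems, arXiv:2310.18057.

\bibitem{gromov} M. Gromov, Entropy, homology and semialgebraic geometry, \textit{Ast\'erisque} 145--146 (1987), 225--240.

\bibitem{helgason} S. Helgason, \textit{Differential Geometry, Lie Groups, and Symmetric Spaces}, Academic Press, 1978.

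\bibitem{katok} A. Katok, Lyapunov exponents, entropy and periodic orbits for diffeomorphisms, \textit{Publ. Math. IH\'ES} 51 (1980), 137--173.

\bibitem{LY} Z. Lian and L.-S. Young, Lyapunov exponents, periodic orbits, and horseshoes for semiflows on Hilbert spaces, \textit{J. Amer. Math. Soc.} 25 (2012), 637--665.

\bibitem{LS} Y. Lima and O. Sarig, Symbolic dynamics for three-dimensional flows with positive topological entropy, \textit{J. Eur. Math. Soc.} 21 (2019), 199--256.

\bibitem{mane} R. Ma\~n\'e, On the topological entropy of geodesic flows, \textit{J. Differential Geom.} 45 (1997), 74--93.

\bibitem{noakes} L. Noakes, G. Heinzinger and B. Paden, Cubic splines on curved spaces, \textit{IMA J. Math. Control Inform.} 6 (1989), 465--473.

\bibitem{paternain} G. P. Paternain, \textit{Geodesic Flows}, Birkh\"auser, 1999.

\bibitem{schrader} P. Schrader, Existence of variationally defined curves in complete Riemannian manifolds, arXiv:1312.5414.

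\bibitem{yomdin} Y. Yomdin, Volume growth and entropy, \textit{Israel J. Math.} 57 (1987), 285--300.

\end{thebibliography}

\end{document}
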